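# Robustly Shift-Free Allocation Functions: A Characterization under Unequal Allocation and a Sharp Lower Bound for Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Under an unequal allocation ratio, covariate adaptive randomization can balance the specified covariates while shifting others. Fang and Ma removed the shift with allocation functions of rank $d$, where $d$ is the number of covariates. We study when this form is forced and how well it can balance. Call an allocation function robustly shift-free if no shift appears when a small fraction of the units comes from another population, is completely randomized, or both. Consider sub-exponential covariates with a density, and a fixed allocation function that has negative feedback and is bounded away from 0 and 1. For every unequal ratio, we prove that such a function is robustly shift-free if and only if it has rank $d$. For $d$ independent standard normal covariates, the smallest long-run expected imbalance among these robustly shift-free functions has order $d^{3/2}/\sqrt{\log d}$. Under equal allocation it has order $d$. The optimal order under unequal allocation is attained by a rule that uses only the largest coordinate of each incoming covariate vector.

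**Keywords:** Covariate Adaptive Randomization, Unequal Allocation Ratio, Shift Problem, Lower Bound, Gaussian Width

## 1 Introduction

Covariate adaptive randomization (CAR) assigns treatments sequentially so that the treatment groups have similar baseline covariates. Let $T_i\in\{0,1\}$ be the assignment of the $i$th unit, $X_i\in\mathbb R^d$ its covariate vector, and $\rho$ the targeted allocation ratio. Minimization [12] and its extensions to continuous covariates [7] keep the imbalance vector $\Lambda_n=\sum_{i\le n}(T_i-\rho)X_i$ bounded in probability. When $\rho\ne1/2$, however, the imbalance $\sum_{i\le n}(T_i-\rho)Y_i$ of an additional covariate can grow linearly. This is the shift problem of Liu, Hu and Ma [5].

Fang and Ma [2] obtained bounded imbalance without shift from allocation functions of the form
$$g(\Lambda,x)=\rho+\sum_{j=1}^d\alpha_j(x)\beta_j(\Lambda).\tag{1.1}$$
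We call this the rank-$d$ form. Their later design [3], with a constant target, also has this form, as does the minimization method of Tao and Zhang [15]. Zhang [16] instead removes the shift with a time-varying function, whose imbalance bound grows with $n$.

In [2], the form (1.1) is derived from a sufficient condition, and in simulations it balances less well than minimization. This leaves two questions. Could a different form remove the shift equally reliably? How far can the balance be improved? Tao and Zhang [14] study CAR with a diverging number of covariates, but we know of no converse to (1.1) and no lower bound specific to it.

In Section 2, we formalize what "reliably" means. Two mechanisms are known to remove the shift for a fixed allocation function: symmetry between the arms when $\rho=1/2$, and the form (1.1). Both survive a small change in the covariate distribution. Both also survive when an occasional unit is assigned by a plain coin with probability $\rho$, for example from a backup list. We call a function with these properties robustly shift-free.

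In Section 3, we show that for $\rho\ne1/2$ there is no third such mechanism. For sub-exponential covariates with a density, every robustly shift-free function that has negative feedback and is bounded away from 0 and 1 has the form (1.1). No smoothness, monotonicity or symmetry is assumed.

In Section 4, we determine what this form costs when $X\sim N(0,I_d)$. For fixed $\rho$ and $d\to\infty$, the long-run value of $\mathbb E\|\Lambda_n\|$ has the following orders.

| Allocation function | Order |
|---|---|
| Best robustly shift-free function, $\rho=1/2$ | $d$ |
| Best robustly shift-free function, $\rho\ne1/2$ | $d^{3/2}/\sqrt{\log d}$ |
| The explicit functions of [2], with fixed parameter | at least $d^{3/2}$ |

The lower bound $d^{3/2}/\sqrt{\log d}$ also holds when $\beta$ in (1.1) depends on the whole history, so it covers the non-Markovian procedures of [2]. Its logarithmic factor relies on the sharp reverse Urysohn inequality of Paouris and Pathak [10] and Bizeul [1]. The characterization concerns fixed functions of $(\Lambda,x)$ only.

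Section 5 discusses the scope of the results. The proofs are in Appendices A and B.

### Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mu f=\int f\,d\mu$, and $Kf(\lambda)=\int f(y)K(\lambda,dy)$. The drift of a Markov kernel $K$ is $b_K(\lambda)=\int(y-\lambda)K(\lambda,dy)$, and its invariant probability is $\pi_K$. The $V$-norm of a function is $\sup|f|/V$, with the induced norms for measures and kernels. Throughout, $Z$ is a standard normal vector.

## 2 General Framework of the Randomization Procedure

### 2.1 General Framework

We use the fixed-parameter setting of [2]. The pairs $(X_i,Y_i)$ are i.i.d., $X_i$ has distribution $\Gamma$, and $Y_i$ is integrable. The history $\mathcal F_n$ is independent of later units. For a Borel allocation function $g$,
$$\mathbb P(T_{n+1}=1\mid\mathcal F_n,X_{n+1},Y_{n+1})=g(\Lambda_n,X_{n+1}),\qquad \Lambda_{n+1}=\Lambda_n+(T_{n+1}-\rho)X_{n+1}.$$
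Unless stated otherwise, $\Lambda_0=0$. Put $h_x=g(\cdot,x)-\rho$ and
$$P_xf(\lambda)=g(\lambda,x)f(\lambda+(1-\rho)x)+(1-g(\lambda,x))f(\lambda-\rho x).$$
Let $R_x$ be the same kernel with $g\equiv\rho$. The imbalance vector has kernel $P=\int P_x\,\Gamma(dx)$ and drift $b=b_P=\int xh_x\,\Gamma(dx)$.

A kernel $K$ has *negative feedback* if, for some $M,\Delta>0$,
$$\lambda^Tb_K(\lambda)\le-\Delta\|\lambda\|\quad\text{whenever }\|\lambda\|\ge M.$$

**Assumption 2.1.** The distribution $\Gamma$ is sub-exponential, that is, $\mathbb Ee^{t\|X\|}<\infty$ for some $t>0$. It gives no mass to any affine hyperplane. Moreover, some convolution power of the law of $(T-\rho)X$ under complete randomization has a nonzero absolutely continuous part.

**Assumption 2.2.** For some $\iota>0$, we have $\iota\le g\le1-\iota$. The kernel $P$ has negative feedback.

These are the assumptions of [2, Theorem 3.1], with the condition on hyperplanes added. Every sub-exponential distribution with a density satisfies Assumption 2.1.

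### 2.2 Contaminated Trials

A *contamination* is a distribution $\nu$ of a pair $(X,J)\in\mathbb R^d\times\{0,1\}$ with $X$ sub-exponential. In the trial contaminated at level $\varepsilon$, the pairs $(X_i,J_i)$ have distribution $(1-\varepsilon)\Gamma\otimes\delta_0+\varepsilon\nu$. Units with $J_i=0$ are assigned by $g$, and units with $J_i=1$ are treated with probability $\rho$. All units enter $\Lambda_n$, whose kernel is now
$$K=(1-\varepsilon)P+\varepsilon\int\big[(1-j)P_x+jR_x\big]\,\nu(dx,dj).\tag{2.1}$$

Under Assumptions 2.1 and 2.2, this kernel has negative feedback for small $\varepsilon$, and it is then ergodic by Lemma A.1. Consequently,
$$\frac1n\,\mathbb E\sum_{i=1}^n(T_i-\rho)Y_i\longrightarrow\mathbb E\big[(\pi_Kh_X)\,Y\,\mathbb I(J=0)\big].\tag{2.2}$$

**Definition 2.1.** The function $g$ is *robustly shift-free* if, for every contamination $\nu$, there is $\varepsilon_0>0$ such that the limit (2.2) vanishes for all $\varepsilon\in[0,\varepsilon_0]$ and all integrable $Y$.

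**Example 2.1 (Equal allocation).** Let $\rho=1/2$ and $g(-\lambda,x)=1-g(\lambda,x)$, as in minimization. The reflection $\lambda\mapsto-\lambda$ commutes with every $P_x$ and $R_x$. Thus $\pi_K$ is symmetric, while $h_x$ is odd. Under Assumptions 2.1 and 2.2, every such function is robustly shift-free.

## 3 Characterization of Robustly Shift-Free Allocation Functions

We say that $g$ has *rank $d$* if there are bounded Borel maps $\alpha,\beta:\mathbb R^d\to\mathbb R^d$ such that, for every $x$,
$$g(\lambda,x)=\rho+\alpha(x)^T\beta(\lambda)\quad\text{for Lebesgue-almost every }\lambda.$$

**Theorem 3.1.** *Suppose $\rho\ne1/2$ and Assumptions 2.1 and 2.2 hold. Then $g$ is robustly shift-free if and only if it has rank $d$. In that case one may take $\beta=b$, and then $\mathbb E[X\alpha(X)^T]=I_d$.*

Sufficiency follows from the argument of [2, Lemma 5.1]. The new assertion is necessity. It fails at $\rho=1/2$ for every $d\ge2$: Example 2.1 covers $g=1/2-p\operatorname{sgn}(\lambda^Tx)$ with $0<p<1/2$, whose sections $h_x$ span an infinite-dimensional space.

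**Remark 3.1.** The unequal ratio enters at a single step. Let $\phi(z)$ be the total expected shift caused by displacing the stationary imbalance by $z$. If a rare, completely randomized unit with covariate $x$ causes no shift, then
$$\rho\,\phi((1-\rho)x)+(1-\rho)\,\phi(-\rho x)=\phi(0).\tag{3.1}$$
For $\rho=1/2$, every odd function solves (3.1). For $\rho\ne1/2$, every solution that is differentiable at zero is affine. Most of the proof is spent on recovering $g$ from $\phi$, which is a deconvolution problem.

Tao and Zhang [15] obtain bounded imbalance, no shift and no variance inflation for discrete covariates. The next result limits extensions of that combination.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, let $g$ be robustly shift-free and $X$ unbounded. Then there is a square-integrable $Y=f(X)$ such that, for the stationary uncontaminated chain,*
$$\lim_{n\to\infty}\frac1n\operatorname{var}\sum_{i=1}^n(T_i-\rho)Y_i>\rho(1-\rho)\mathbb EY^2.$$
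*The right side is the value under complete randomization.*

## 4 The Optimal Imbalance for Gaussian Covariates

Throughout this section, $\Gamma=N(0,I_d)$ and $a=\min\{\rho,1-\rho\}$.

### 4.1 Lower Bound

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $\alpha:\mathbb R^d\to\mathbb R^d$ be bounded and Borel, with $\mathbb E[X\alpha(X)^T]$ nonsingular. Suppose that, almost surely,*
$$\mathbb P(T_{k+1}=1\mid\mathcal F_k,X_{k+1})=\rho+\alpha(X_{k+1})^T\beta_k,\qquad k\ge0,$$
*where $\beta_k$ is any $\mathcal F_k$-measurable vector. If $n\ge Cd$ and $a^2d\ge C\log(ed)$, then for any $\mathcal F_0$-measurable $\Lambda_0$,*
$$\max_{0\le k\le n}\mathbb E\|\Lambda_k\|\ge c\min\left\{a\sqrt{nd},\ \frac{a^2d^{3/2}}{\sqrt{\log(ed)}}\right\}.$$

**Remark 4.1.** Nonsingularity is the first item of [2, Assumption 5.1]. The theorem therefore covers the oracle and feasible procedures of [2], with any parameter sequence and any completely randomized run-in. Complete randomization gives $\mathbb E\|\Lambda_n\|\le\sqrt{nd}$. Hence, for fixed $\rho$ and $Cd\le n\le d^2/\log d$, these procedures improve on it by at most a constant factor in the above criterion.

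### 4.2 A Randomization Procedure Attaining the Bound

Let $j(x)$ be the first index that maximizes $|x_j|$. For $0<p<a$, define
$$g^\dagger(\lambda,x)=\rho-p\operatorname{sgn}(x_{j(x)})\operatorname{sgn}(\lambda_{j(x)}).\tag{4.1}$$
Each unit corrects the coordinate in which its own covariate is most extreme. By comparison, the rule of [15] selects the largest coordinate of the imbalance.

**Theorem 4.2.** *The function $g^\dagger$ has rank $d$, satisfies Assumption 2.2 and is robustly shift-free. With $m_d=\mathbb E\max_j|Z_j|\asymp\sqrt{\log(ed)}$, it satisfies*
$$\mathbb E\|\Lambda_n\|^2\le\min\left\{nd,\ \frac{128\,d^3}{p^2m_d^2}\right\}\qquad\text{for all }n.$$

### 4.3 Comparison of Equal and Unequal Allocation

Let $\mathcal B_\rho(d)$ be the infimum of $\lim_n\mathbb E\|\Lambda_n\|$ over all robustly shift-free functions that satisfy Assumption 2.2.

**Corollary 4.1.** *For fixed $\rho\in(0,1)$ and $d\to\infty$,*
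$$\mathcal B_\rho(d)\asymp\begin{cases}d,&\rho=1/2,\\ d^{3/2}/\sqrt{\log d},&\rho\ne1/2.\end{cases}$$

The order $d$ is elementary. If $\pi_Ph_x=0$ for $\Gamma$-almost every $x$, stationarity of $\|\Lambda_n\|^2$ gives
$$-2\int\lambda^Tb(\lambda)\,\pi_P(d\lambda)=\rho(1-\rho)d.\tag{4.2}$$

**Example 4.1 (Biased coin).** Consider $g=\rho-p\operatorname{sgn}(\lambda^Tx)$ with $0<p<a$, as in [14]. Its drift is $-p\,\mathbb E|Z_1|\,\lambda/\|\lambda\|$. Because $\Gamma$ is symmetric, so is $\pi_P$, and the uncontaminated trial has no shift. By (4.2), the long-run expected imbalance is $\rho(1-\rho)d/(2p\,\mathbb E|Z_1|)$ for every $\rho$. The gap in Corollary 4.1 is therefore caused by requiring robustness under an unequal ratio.

**Example 4.2 (The functions of Fang and Ma).** The explicit functions in [2] are $\rho+(p/d)\sum_j\alpha_j\beta_j$, with $|\beta_j|\le1$ and $\alpha_j(x)$ equal to $\operatorname{sgn}(x_j)$ or $x_j/\|x\|_\infty$. In both cases $\mathbb E[X\alpha(X)^T]=\zeta I_d$ with $0<\zeta\le1$, so $\|b\|\le p/\sqrt d$. By (4.2), the oracle procedure has long-run expected imbalance at least $\rho(1-\rho)d^{3/2}/(2p)$. The rule (4.1) improves on this by a factor of order at least $\sqrt{\log d}$.

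## 5 Discussion

Under our assumptions and an unequal ratio, the form found by Fang and Ma is the only robust way for a fixed allocation function to eliminate the shift. For Gaussian covariates, this form allows imbalance of order $d^{3/2}/\sqrt{\log d}$ and no smaller.

A smaller order requires giving up one of the hypotheses. One can tolerate a small shift, tune a rule of higher rank to the actual population, or store more than $\Lambda_n$, as in the auxiliary-arm construction of Kuznetsova and Tymofyeyev [4]. Our lower bound does not apply to those designs.

The proof of Theorem 3.1 uses both kinds of contaminating units. We do not know whether robustness to changes of $\Gamma$ alone, the property discussed in [2, Remark 3.3], already forces rank $d$.

## Appendix A Proofs for the Characterization

Assumptions 2.1 and 2.2 hold throughout this appendix.

### A.1 Ergodicity and Perturbation

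Let $\mathcal P$ be the set of kernels (2.1), with any $\nu$ and $\varepsilon<1$, that have negative feedback. This set is convex. If $K\in\mathcal P$, then $(1-s)K+sP_x\in\mathcal P$ for small $s\ge0$, because drifts are bounded. Also $(1-s)K+sR_x\in\mathcal P$ for all $s\in[0,1)$, because $R_x$ has zero drift. For $K\in\mathcal P$ and a unit vector $v$, negative feedback and boundedness of $b_K$ give
$$\limsup_{s\to\infty}v^Tb_K(\lambda+sv)\le-\Delta,\quad\text{uniformly for }\lambda\text{ in bounded sets}.\tag{A.1}$$

Let $L$ be the kernel that adds $\sqrt W Z$, where $W$ is an independent standard exponential variable. The density $\ell$ of $\sqrt WZ$ is bounded below by a positive constant on each bounded set. Define $\mathcal Q=\{KL:K\in\mathcal P\}$. The kernel $Q=KL$ has drift $b_K$. Since $K\ge(1-\varepsilon)\iota\int R_x\,\Gamma(dx)$,
$$Q(\lambda,\lambda+dy)\ge q(y)\,dy\quad\text{for all }\lambda,\tag{A.2}$$
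where $q$ is bounded below by a positive constant on each bounded set. Put $V(\lambda)=e^{\eta\|\lambda\|}$.

**Lemma A.1.** *Let $K_0,K_1$ both lie in $\mathcal P$ or both in $\mathcal Q$, and put $K_t=(1-t)K_0+tK_1$. The following hold for every sufficiently small $\eta>0$.*

1. *Each $K_t$ has a unique invariant probability $\pi_t$. It is absolutely continuous, and $\|K_t^n-\pi_t\|_V\to0$ geometrically.*
2. *Both $\pi_t$ and $G_t=\sum_{n\ge0}(K_t^n-\pi_t)$ are real-analytic in $t\in[0,1]$ in the $V$-norm, and $\pi_t'=\pi_t(K_1-K_0)G_t$.*

*Proof.* For an increment $\xi$ from $\lambda\neq0$, the difference $D=\|\lambda+\xi\|-\|\lambda\|$ satisfies
$$D\le\frac{\lambda^T\xi}{\|\lambda\|}+\frac{\|\xi\|^2}{2\|\lambda\|},\qquad e^{\eta D}\le1+\eta D+\eta^2\|\xi\|^2e^{\eta\|\xi\|}.$$
For small $\eta$, it follows that
$$K_tV\le(1-\eta\Delta/4)V+C,\tag{A.3}$$
where $C$ depends only on $\eta$, $M$, $\Delta$ and an exponential moment bound for the increments.

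The chains are Lebesgue-irreducible and aperiodic, and bounded sets are small. For $\mathcal Q$, this follows from (A.2). For $\mathcal P$, it follows from $K\ge(1-\varepsilon)P$ and [2, Lemma C.1]. That lemma states that, for all large $n$, $P^n(\lambda,\cdot)$ dominates a positive multiple of Lebesgue measure on a ball about $\lambda$, uniformly in $\lambda$, with radius tending to infinity. Geometric convergence now follows from [8, Theorem 16.0.1]. The kernels preserve absolute continuity, so $\pi_t$ is absolutely continuous.

For the second assertion we use a standard perturbation identity (see [13] for finite chains). If a probability $\mu$ satisfies $\mu V<\infty$ and $\mu K'=\mu$, then
$$\mu-\pi_t=\mu(I-K_t)G_t=\mu(K'-K_t)G_t.\tag{A.4}$$
Hence $\pi_s=\pi_t\sum_{k\ge0}(s-t)^k[(K_1-K_0)G_t]^k$ for $s$ near $t$. Finally, $G_s=(I-K_s+\pi_s)^{-1}-\pi_s$ is analytic as well. ∎

### A.2 Proof of Sufficiency in Theorem 3.1

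This part holds for every $\rho$. If $g$ has rank $d$ and $K\in\mathcal P$, then $b_K=A\beta$ almost everywhere, where $A=\mathbb E[X\alpha(X)^T\mathbb I(J=0)]$. By (A.1), $v^TA\ne0$ for every unit vector $v$, so $A$ is invertible. Stationarity gives $\pi_Kb_K=0$. Thus $\pi_K\beta=0$, and $\pi_Kh_x=0$ for every $x$. ∎

### A.3 Proof of Necessity in Theorem 3.1

Assume that $\rho\ne1/2$ and that $g$ is robustly shift-free. We work in the complex space $L^\infty=L^\infty(\mathbb R^d)$ and define
$$H=\{h\in L^\infty:\pi_Qh=0\text{ for every }Q\in\mathcal Q\}.$$
We show that $H$ contains every $h_x$ and is spanned by the components of $b$.

**Lemma A.2.** *For every $x$, $h_x\in H$. Consequently, the components of $b_K$ lie in $H$ for every $K\in\mathcal P$.*

*Proof.* Fix $K\in\mathcal P$, and let $K'=(1-s)K+sP_x$ with $s>0$ small. The segment from $P$ to $K'$ is generated by a contamination with an atom at $(x,0)$. By Definition 2.1 with $Y=\mathbb I(X=x)$, the invariant mean of $h_x$ vanishes on an initial part of this segment. By analyticity, it vanishes on the whole segment. Letting $s\to0$ gives $\pi_Kh_x=0$ for every $K\in\mathcal P$.

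To pass to $Q=KL$, put $\sigma^2=\rho(1-\rho)$, and let $\bar R_n$ be the average of $R_y$ over $y\sim N(0,I_d/(n\sigma^2))$. The kernel $n^{-1}K+(1-n^{-1})\bar R_n$ lies in $\mathcal P$. Its invariant probability $\mu_n$ therefore satisfies $\mu_nh_x=0$. Rearranging the invariance equation gives
$$\mu_n=\mu_nKL_n,\qquad L_n=n^{-1}\sum_{j\ge0}(1-n^{-1})^j\bar R_n^{\,j}.$$

The kernel $L_n$ adds $\sqrt{W_n}Z$, where $W_n=(n\sigma^2)^{-1}\sum_{i\le N_n}(T_i'-\rho)^2$. Here the $T_i'$ are independent Bernoulli($\rho$) variables, and $N_n$ is an independent geometric variable with mean $n-1$. The variables $W_n$ converge in distribution to $W$ and have a uniformly bounded exponential moment.

The map $t\mapsto N(0,tI_d)$ is continuous in total variation on $(0,\infty)$. Hence the increment law of $L_n$ converges in total variation to that of $L$. By the Cauchy–Schwarz inequality, $\|L_n-L\|_V\to0$ for small $\eta$. The kernels $KL_n$ satisfy (A.3) uniformly in $n$, so $\sup_n\mu_nV<\infty$. Now (A.4) gives $\|\mu_n-\pi_Q\|_V\to0$, and so $\pi_Qh_x=0$. The last assertion follows from Fubini's theorem. ∎

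**Fourier notation.** Write $e_\omega(\lambda)=e^{i\omega^T\lambda}$. Let $\operatorname{sp}(f)$ be the support of the distributional Fourier transform of $f$, so that $\operatorname{sp}(e_\omega)=\{\omega\}$. Define
$$S=\{\omega:e_\omega\in H\},\qquad F=\{f\in L^\infty:\operatorname{sp}(f)\subset S\}.$$
The set $S$ is closed and does not contain $0$. The space $F$ is weak-$*$ closed and invariant under $L$.

For an absolutely continuous probability $m$, write $(m\star f)(z)=\int f(z+y)\,m(dy)$. If $Q\in\mathcal Q$ or $Q=L$, then for all sufficiently small $\delta>0$,
$$\|Qf-\delta\,m\star f\|_\infty\le(1-\delta/2)\|f\|_\infty.\tag{A.5}$$
Indeed, $\int\min(q/\delta,m)\to1$ as $\delta\to0$, where $q=\ell$ if $Q=L$. So the measures $Q(\lambda,\lambda+\cdot)$ and $\delta m$ eventually share mass at least $3\delta/4$. Their difference then has total variation at most $1+\delta-3\delta/2$.

**Lemma A.3.** *For $h\in H$ and $Q=KL\in\mathcal Q$, there are $c\in\mathbb C^d$ and $w\in F$ such that $(I-Q)w=h+c^Tb_K$.*

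*Proof.* Let $u=\sum_{n\ge0}Q^nh$. Since $\pi_Qh=0$, this function has finite $V$-norm for every small $\eta$, and $(I-Q)u=h$. Put $m=\pi_QL$ and $\phi=m\star u$.

*Step 1: $\phi$ is affine.* The invariant mean of $h$ vanishes along the segment from $Q$ to $\frac12(K+R_x)L$. Differentiating at $Q$ by Lemma A.1 gives $\pi_QR_xLu=\pi_QKLu$. The right side does not depend on $x$, so comparison with $x=0$ yields (3.1).

For small $\eta$, the Gaussian mixture form of $\ell$ gives
$$\int V\|\nabla\ell\|\le\mathbb E\big[W^{-1/2}\|Z\|e^{\eta\sqrt W\|Z\|}\big]<\infty.$$
Hence $\phi=\ell\star(\pi_Q\star u)$ is continuously differentiable. Put $\psi=\phi-\phi(0)$ and $\kappa=\min\{\rho,1-\rho\}/\max\{\rho,1-\rho\}$. Equation (3.1) says that $\psi(-\kappa z)=-\kappa\psi(z)$. Since $\rho\neq1/2$, we have $\kappa<1$, and therefore
$$\psi(z)=\lim_{n\to\infty}\frac{\psi((-\kappa)^nz)}{(-\kappa)^n}=c^Tz,\qquad c=\nabla\phi(0).$$
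Let $\bar m$ be the mean of $m$, and set $w(\lambda)=u(\lambda)-\phi(0)-c^T(\lambda-\bar m)$. Then $m\star w=0$ and $(I-Q)w=h+c^Tb_K$.

*Step 2: $w$ is bounded.* Put $Bf=Qf-\delta\,m\star f$, with $\delta$ as in (A.5). Then $(I-B)w=h+c^Tb_K$. Both $m$ and the increments of $Q$ have an exponential moment, uniformly in $\lambda$. So $B$ is a strict contraction in the $V$-norm too, once $\eta$ is small. It follows that
$$w=\sum_{n\ge0}B^n(h+c^Tb_K),\tag{A.6}$$
which is bounded by (A.5).

*Step 3: $\operatorname{sp}(w)\subset S$.* Fix $\omega\notin S$, and choose $Q_1\in\mathcal Q$ with $\pi_{Q_1}e_\omega\ne0$. Apply the construction to $Q_t=(1-t)Q+tQ_1$, obtaining $m_t,\phi_t,c_t,w_t$. By Lemma A.1, $m_t$ and each value $\phi_t(z)$ are analytic in $t$, and hence so is $c_t$. Near any given $t$, a single $\delta$ makes $B$ a strict contraction in both norms. By (A.6), $t\mapsto w_t\in L^\infty$ is real-analytic on $[0,1]$.

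The Fourier multiplier of $f\mapsto m_t\star f$ is the smooth function $\xi\mapsto\pi_{Q_t}e_\xi/(1+\|\xi\|^2/2)$. For $t$ near $1$, it has no zero in a fixed neighborhood $O$ of $\omega$. Since $m_t\star w_t=0$, the Fourier transform of $w_t$ vanishes on $O$ for these $t$. By analyticity, it also vanishes on $O$ at $t=0$. ∎

**A low-pass filter.** Choose a Schwartz probability density $k$ whose Fourier transform is supported in a closed ball about $0$ that is disjoint from $S$. For $\tau\ge1$, let $A_\tau f=k_\tau\star f$, where $k_\tau=\tau^{-d}k(\cdot/\tau)$. Then $A_\tau F=\{0\}$. By (A.1),
$$\limsup_{s\to\infty}v^TA_\tau b_K(sv)\le-\Delta\quad\text{for every unit vector }v.\tag{A.7}$$
Applying this in the direction of the real or imaginary part of $c\in\mathbb C^d$ gives
$$\|c^Tb_K+f\|_\infty\ge\|c^TA_\tau b_K\|_\infty\ge\Delta\|c\|/2\qquad(f\in F).\tag{A.8}$$
Also, (A.5) with $Q=L$ and $m=k$ gives
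$$\|w\|_\infty\le C\|(I-L)w\|_\infty\qquad(w\in F).\tag{A.9}$$
Let $\mathcal A=F+\operatorname{span}\{b_1,\dots,b_d\}$. It is weak-$*$ closed, being a finite-dimensional extension of $F$.

**Lemma A.4.** *We have $H\subset\mathcal A$. Moreover, for each $\omega\in S$ there is a matrix $N_\omega$ such that the components of $f_\omega=(e_\omega I_d-N_\omega)b$ lie in $F$.*

*Proof.* Let $h\in H$ and $K\in\mathcal P$. Since $R_0=I$, the kernel $(1-s)I+sK$ lies in $\mathcal P$ for $0<s\le1$, and it has drift $sb_K$. Lemma A.3 provides $w_s\in F$ and $c_s\in\mathbb C^d$ with
$$(I-L)w_s-s(K-I)Lw_s=h+c_s^Tb_K.\tag{A.10}$$
By (A.8) and (A.9),
$$\Delta\|c_s\|/2\le\|h\|_\infty+2s\|w_s\|_\infty,\qquad\|w_s\|_\infty\le C'\big(\|h\|_\infty+\|c_s\|+s\|w_s\|_\infty\big).$$
Thus $w_s$ stays bounded as $s\to0$, and $h$ is the norm limit of $(I-L)w_s-c_s^Tb_K$. Taking $K=P$ proves $H\subset\mathcal A$. By Lemma A.2, the components of every $b_K$ then lie in $\mathcal A$.

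Now take $h=e_\omega$ with $\omega\in S$, so that $h\in H\cap F$. In this case (A.8) gives $\Delta\|c_s\|/2\le2s\|w_s\|_\infty\to0$. Hence $(I-L)w_s\to e_\omega$, and (A.9) shows that $w_s$ converges to a nonzero multiple of $e_\omega$. By (A.10), $(K-I)Lw_s\in\mathcal A$ for every $s$. Passing to the limit gives $Ke_\omega\in\mathcal A$.

Applying this to $P$ and to a mixture of $P$ and $P_x$, we obtain $P_xe_\omega\in\mathcal A$ for every $x$. The function $R_xe_\omega$ is a multiple of $e_\omega$, and
$$(P_x-R_x)e_\omega=e_\omega(-\rho x)\,(e_\omega(x)-1)\,h_xe_\omega.$$
Thus $h_xe_\omega\in\mathcal A$ unless $e_\omega(x)=1$. The exceptional set is a countable union of hyperplanes, so it is $\Gamma$-null. Since $\mathcal A$ is weak-$*$ closed, integration against $x_j\,\Gamma(dx)$ gives $e_\omega b_j\in\mathcal A$ for each $j$. ∎

**Lemma A.5.** *The set $S$ is empty.*

*Proof. Step 1: $N_\omega=0$ at every non-isolated point of $S$.* We have $A_\tau(e_\omega b)=N_\omega A_\tau b$. By (A.8), the values of $A_1b$ span $\mathbb C^d$, so $N_\omega$ is continuous in $\omega\in S$.

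For distinct $\omega_1,\dots,\omega_n\in S$, put $\chi=n^{-1}\sum_je_{\omega_j}$ and $\bar N=n^{-1}\sum_jN_{\omega_j}$. For large $\tau$ we have $A_\tau|\chi|^2=1/n$. The Cauchy–Schwarz inequality then gives
$$\|\bar NA_\tau b(z)\|=\|A_\tau(\chi b)(z)\|\le n^{-1/2}\sup\|b\|\quad\text{for all }z.$$
By (A.8), each row of $\bar N$ has norm at most $2\sup\|b\|/(\Delta\sqrt n)$. Let the $\omega_j$ approach a non-isolated point, and then let $n\to\infty$.

*Step 2: $S$ is countable.* Let $S_0$ be the largest perfect subset of $S$. By the Cantor–Bendixson theorem, $S\setminus S_0$ is countable. Put $\Sigma=\bigcup_j\operatorname{sp}(b_j)$, which is symmetric because $b$ is real.

For $\omega\in S_0$, Step 1 gives $e_\omega b_j\in F$, so $\omega+\Sigma\subset S$. For $\xi\in\Sigma$, the set $S_0+\xi$ is therefore a perfect subset of $S$, and it is contained in $S_0$. Hence $S_0$ is invariant under the closed group generated by $\Sigma$.

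If this group were proper, it would lie in $\{\xi:\xi^Tz\in\mathbb Z\}$ for some $z\ne0$. For large $\tau$, the function $A_\tau b$ would then have compact spectrum in $z^\perp$. It would be a polynomial along the direction $z$ and, being bounded, constant along $z$. This contradicts (A.7) with $v=\pm z/\|z\|$. So the group is $\mathbb R^d$. Since $0\notin S$, it follows that $S_0$ is empty.

*Step 3: conclusion.* We use the theorem of Loomis [6]: a bounded uniformly continuous function on $\mathbb R^d$ with compact countable spectrum is almost periodic.

Suppose $\omega\in S$, and fix a unit vector $v$. Take a countable dense subset of $L^1$ consisting of functions $\varphi$ with $\hat\varphi\in C_c^\infty$. By Step 2, each map $s\mapsto\int f_\omega(\lambda+sv)\varphi(\lambda)\,d\lambda$ is almost periodic, and so is $s\mapsto e_\omega(sv)$. Finitely many almost periodic functions have arbitrarily large common almost periods. A diagonal argument gives $s_n\to\infty$ such that
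$$e_\omega(s_nv)\to1,\qquad f_\omega(\cdot\pm s_nv)\to f_\omega\quad\text{in the weak-}*\text{ topology}.$$

Along a subsequence, $b(\cdot\pm s_nv)$ has weak-$*$ limits $b^\pm$, and these satisfy $(e_\omega I_d-N_\omega)b^\pm=f_\omega$. Since $\omega\ne0$, the matrix $e_\omega(\lambda)I_d-N_\omega$ is invertible for almost every $\lambda$. Hence $b^+=b^-$. But (A.1) gives $v^Tb^+\le-\Delta$ and $v^Tb^-\ge\Delta$, a contradiction. ∎

**Completion of the proof.** By Lemma A.5, $F=\{0\}$. Lemmas A.2 and A.4 then give $h_x=\alpha(x)^Tb$ almost everywhere, for every $x$. By (A.8), the coefficient $\alpha(x)$ is unique, real and of norm at most $2/\Delta$. It is Borel in $x$, because it is obtained by integrating $h_x$ against fixed $L^1$ functions dual to $b_1,\dots,b_d$. Finally, $b=\int xh_x\,\Gamma(dx)=\mathbb E[X\alpha(X)^T]\,b$ almost everywhere, so $\mathbb E[X\alpha(X)^T]=I_d$. ∎

### A.4 Proof of Corollary 3.1

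We use an oblique version of the martingale decomposition in [15]; a variance formula for a particular rank-$d$ design appears in [3]. Take $\alpha$ as in Theorem 3.1, and put $\tilde Y=Y-X^T\mathbb E[\alpha(X)Y]$. Then $\mathbb E[\alpha(X)\tilde Y]=0$.

In the stationary chain, the variables $(T_i-\rho)\tilde Y_i$ are therefore martingale differences with variance $\rho(1-\rho)\mathbb E\tilde Y^2$. Their sum differs from $\sum_i(T_i-\rho)Y_i$ by a linear function of $\Lambda_n-\Lambda_0$, which is bounded in $L^2$. So the limit in the corollary equals $\rho(1-\rho)\mathbb E\tilde Y^2$.

The map $Y\mapsto\tilde Y$ is a projection of $L^2(\Gamma)$ with kernel $\operatorname{span}\{x_j\}$ and range $\operatorname{span}\{\alpha_j\}^\perp$. The two spans differ, since $\alpha$ is bounded and $X$ is not. The projection is thus not orthogonal, and its norm exceeds one. ∎

## Appendix B Proofs for the Optimal Imbalance

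### B.1 A Geometric Lemma

For a compact convex set $D$, let $\operatorname{gw}(D)=\mathbb E\max_{y\in D}y^TZ$ be its Gaussian width. If $D$ has dimension $k$, let $\operatorname{vr}(D)$ be the radius of the $k$-dimensional ball of the same volume. We use three known results, in which $c$ and $C$ are absolute constants.

- **Urysohn's inequality** [11, Chapter 1]. For a convex body $D\subset\mathbb R^k$, $\operatorname{gw}(D)\ge c\sqrt k\operatorname{vr}(D)$.
- **Reverse Urysohn inequality** ([10, Corollary 1.4], also [1]). For a convex body $D\subset\mathbb R^k$,
$$\inf_{|\det U|=1}\operatorname{gw}(UD)\le C\sqrt{k\log(ek)}\operatorname{vr}(D).$$
- **Milman's ellipsoid theorem** ([9], [11, Chapter 7]). For a symmetric convex body $D\subset\mathbb R^d$, there is a centered ellipsoid $\mathcal E$ such that each of $D$ and $\mathcal E$ is covered by $e^{Cd}$ translates of the other.

The classical form of the second result [11] has $\sqrt k\log(ek)$ on the right side. Using it instead gives Theorem 4.1 with $\log^2(ed)$ in place of $\log(ed)$.

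Put $r=\sqrt{d/\log(ed)}$.

**Lemma B.1.** *Let $\mathcal C\subset\mathbb R^d$ be a symmetric convex body. Suppose that $\alpha(Z)\in\mathcal C$ almost surely and $\mathbb E[Z\alpha(Z)^T]=I_d$. Then there is a symmetric compact convex set $D\subset\mathcal C\cap\{\|y\|\le r\}$ with $\operatorname{gw}(D)\ge c_0r\sqrt d$, where $c_0\in(0,1]$ is absolute.*

*Proof.* Let $\Pi$ be the orthogonal projection onto a $k$-dimensional subspace. For a positive definite map $U$ of this subspace with determinant one,
$$\operatorname{gw}(U\Pi\mathcal C)\ge\mathbb E\big[(\Pi Z)^TU\Pi\alpha(Z)\big]=\operatorname{tr}U\ge k.$$
By the polar decomposition, the lower bound $k$ holds whenever $|\det U|=1$. The reverse Urysohn inequality gives
$$\operatorname{vr}(\Pi\mathcal C)\ge c\sqrt{k/\log(ek)}.\tag{B.1}$$

Let $\mathcal E$ be a Milman ellipsoid of $\mathcal C$, with semi-axes $t_1\le\dots\le t_d$. Take $k=\lceil d/2\rceil$, and let $\Pi$ project onto the first $k$ axes. Projecting the covering of $\mathcal C$ gives $\operatorname{vr}(\Pi\mathcal C)\le e^{2C}t_k$. By (B.1), $t_k\ge c_1r$ for an absolute constant $c_1\in(0,1]$.

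The axes $k,\dots,d$ span a subspace of dimension at least $d/2$, whose ball of radius $c_1r$ lies in $\mathcal E$. This ball is covered by $e^{Cd}$ translates of $\mathcal C$. One translate meets it in a convex set $D_0$ with $\operatorname{vr}(D_0)\ge e^{-2C}c_1r$. The set $D=(D_0-D_0)/2$ has the required inclusions, and $\operatorname{gw}(D)=\operatorname{gw}(D_0)$. Urysohn's inequality in this subspace finishes the proof. ∎

### B.2 Proof of Theorem 4.1

Put $A=\mathbb E[X\alpha(X)^T]$. Replacing $\alpha$ by $A^{-T}\alpha$ and $\beta_k$ by $A\beta_k$, we may assume $A=I_d$. Then $\mathbb E[\Lambda_{k+1}-\Lambda_k\mid\mathcal F_k]=\beta_k$.

Let $\mathcal C$ be the symmetric convex hull of the support of the law of $\alpha(X)$. It is a convex body, because $\alpha$ is bounded and $A$ is nonsingular. Allocation probabilities lie in $[0,1]$ and $X_{k+1}$ is independent of $\mathcal F_k$. Hence, almost surely,
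$$|y^T\beta_k|\le1\quad\text{for all }y\in\mathcal C.\tag{B.2}$$

Take $D$ from Lemma B.1, put $w_0=c_0r\sqrt d$, and define
$$\Phi_0(\lambda)=\max_{y\in D}y^T\lambda,\qquad\Phi_s(\lambda)=\mathbb E\,\Phi_0(\lambda+sZ).$$
Fix $s\ge a$. The function $\Phi_s$ is smooth, even, convex and $r$-Lipschitz, and its gradient lies in $D$. We bound its expected increase from the state $\Lambda_k=\lambda$.

**Reduction to a second-order term.** Let $\Theta(y)=\Phi_s(\lambda+y)-\Phi_s(\lambda)-y^T\nabla\Phi_s(\lambda)$. By convexity, $\Theta(ty)$ is nondecreasing in $t\ge0$. Since $|T_{k+1}-\rho|\ge a$, inequality (B.2) gives
$$\begin{aligned}\mathbb E[\Phi_s(\Lambda_{k+1})\mid\mathcal F_k]-\Phi_s(\lambda)&\ge-1+\mathbb E\min\{\Theta(aX),\Theta(-aX)\}\\&=-1+\mathbb E\,\Theta(aX)-\mathbb E|\Psi(X)|,\end{aligned}\tag{B.3}$$
where $\Psi(x)=[\Theta(ax)-\Theta(-ax)]/2$.

**The even part.** With $s'=\sqrt{s^2+a^2}$, we have $\mathbb E\,\Theta(aX)=\Phi_{s'}(\lambda)-\Phi_s(\lambda)$. The map $t\mapsto\Phi_t(\lambda)$ is convex and nondecreasing on $[0,\infty)$, and $s'-s\ge a^2/(3s)$. Moreover, $\Phi_s(\lambda)\ge sw_0-r\|\lambda\|$ and $\Phi_0(\lambda)\le r\|\lambda\|$. Therefore
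$$\mathbb E\,\Theta(aX)\ge\frac{a^2}{3s}\cdot\frac{\Phi_s(\lambda)-\Phi_0(\lambda)}s\ge\frac{a^2}{3s}\left(w_0-\frac{2r\|\lambda\|}s\right).\tag{B.4}$$

**The odd part.** For a unit vector $v$ and any $z$,
$$\partial_v^2\nabla\Phi_s(z)=s^{-2}\,\mathbb E\big[\nabla\Phi_0(z+sZ)\{(v^TZ)^2-1\}\big].$$
This has norm at most $r/s^2$, because $\mathbb E|Z_1^2-1|<1$. Hence
$$\|\nabla\Psi(x)\|=\frac a2\big\|\nabla\Phi_s(\lambda+ax)+\nabla\Phi_s(\lambda-ax)-2\nabla\Phi_s(\lambda)\big\|\le\frac{a^3r\|x\|^2}{2s^2}.$$
The function $\Psi$ is odd, so it has mean zero. The Gaussian Poincaré inequality and $\mathbb E\|X\|^4\le4d^2$ give
$$\mathbb E|\Psi(X)|\le a^3rd/s^2.\tag{B.5}$$

**Choice of the scale.** Set $s=\min\{a\sqrt n,\ a^2w_0/12\}$. If the constant $C$ in the theorem is large enough, the conditions on $n$ and $d$ imply $s\ge12a\sqrt d/c_0$, and in particular $s\ge a$. Both $1$ and $a^3rd/s^2$ are then at most $a^2w_0/(12s)$. Combining (B.3)–(B.5),
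$$\mathbb E[\Phi_s(\Lambda_{k+1})-\Phi_s(\Lambda_k)\mid\mathcal F_k]\ge\frac{a^2w_0}{6s}-\frac{a^2r}{s^2}\|\Lambda_k\|.$$

Let $B_n=\max_{k\le n}\mathbb E\|\Lambda_k\|$, which we may assume is finite. Since $\Phi_s$ is minimal at zero, $\mathbb E[\Phi_s(\Lambda_n)-\Phi_s(\Lambda_0)]\le rB_n$. Averaging over $k<n$ and using $1/n\le a^2/s^2$, we get
$$\frac{a^2w_0}{6s}\le\frac{rB_n}n+\frac{a^2rB_n}{s^2}\le\frac{2a^2rB_n}{s^2}.$$
Thus $B_n\ge c_0s\sqrt d/12$, which is the asserted bound. ∎

### B.3 Proof of Theorem 4.2

The function $g^\dagger$ has rank $d$, with $\alpha_j(x)=\operatorname{sgn}(x_j)\mathbb I(j(x)=j)$ and $\beta_j(\lambda)=-p\operatorname{sgn}(\lambda_j)$. By the sign and permutation symmetries of $\Gamma$,
$$b_j(\lambda)=-\gamma\operatorname{sgn}(\lambda_j),\qquad\gamma=pm_d/d\le1.$$
Hence $\lambda^Tb(\lambda)\le-\gamma\|\lambda\|$. This gives Assumption 2.2 and the bound $\mathbb E\|\Lambda_n\|^2\le nd$. Subsection A.2 shows that $g^\dagger$ is robustly shift-free.

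Put $t=\gamma/8$. The increment $\xi$ of the $j$th coordinate is bounded in absolute value by the $j$th coordinate of the covariate, and
$$\cosh t(y+\xi)\le\cosh ty+t\xi\sinh ty+\tfrac12t^2\xi^2e^{|\xi|}\cosh ty.$$
Using $\mathbb E[Z_1^2e^{|Z_1|}]\le4\sqrt e<8$ and $|\sinh|\ge\cosh-1$, we obtain
$$\mathbb E[\cosh t\Lambda_{n+1,j}\mid\mathcal F_n]\le(1-t\gamma/2)\cosh t\Lambda_{n,j}+t\gamma.$$
By induction, $\mathbb E\cosh t\Lambda_{n,j}\le2$, so $\mathbb E\Lambda_{n,j}^2\le2/t^2=128/\gamma^2$. Summing over $j$ finishes the proof. ∎

### B.4 Proof of Corollary 4.1

By Lemma A.1, $\lim_n\mathbb E\|\Lambda_n\|=\int\|\lambda\|\,\pi_P(d\lambda)$.

Let $\rho=1/2$. Every allocation function has $\|b\|\le\mathbb E|Z_1|\le1$, so (4.2) gives $\mathcal B_{1/2}(d)\ge d/8$. Examples 2.1 and 4.1 with $p=1/4$ give an upper bound of order $d$.

Let $\rho\ne1/2$, and start the chain of a robustly shift-free function from $\pi_P$. By Theorem 3.1 and absolute continuity of $\pi_P$, the hypothesis of Theorem 4.1 holds with $\beta_k=b(\Lambda_k)$. Letting $n\to\infty$ there gives the lower bound for all large $d$. Theorem 4.2 with $p=a/2$ gives the upper bound. ∎
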